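\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\oU}{\overline{U}}
\newcommand{\uU}{\underline{U}}
\newcommand{\uH}{\underline{H}}

\title{Sharp growth conditions for optimal investment and consumption in Markov-modulated pure-jump models}
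\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the finite-horizon portfolio-consumption problem in the pure-jump market of L\'opez and Serrano, with one stock, finitely many arbitrage-free regimes and Inada utilities. Their sufficient condition for optimality, with a multiplier added for the solvency constraint, is also necessary when the value is finite. We give sharp growth conditions for its solvability in terms of the spectral radius $R$ of an explicit matrix. An optimal pair exists if the utilities grow at most like $v^{1-\eta/\ln\ln v}$ with $\eta>\ln R$, and the value is infinite if the terminal utility has this growth with $\eta<\ln R$. When $R>1$, the chain is irreducible, and the jumps are one-sided with a moment of order greater than one, we find the critical growth $\Phi$ up to a constant factor. In that case, if time enters the utilities only through discounting, the value is finite exactly when they are $O(\Phi)$. An optimal pair exists when they are $o(\Phi)$, and no concave growth bound that fails to be $o(\Phi)$ guarantees this.
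\end{abstract}

\section{Introduction}

This paper is concerned with the existence and characterization of optimal investment and consumption strategies in the regime-switching market of L\'opez and Serrano \cite{LS}. The stock grows at a constant rate within each regime, and makes a jump of random size when the regime changes. With two regimes this is the jump-telegraph model of L\'opez and Ratanov \cite{LR}. The market is in general incomplete.

The main theorem of \cite{LS}, Theorem 3.7 there, is a verification result in the manner of Michelbrink and Le \cite{ML}. If a martingale measure and a portfolio satisfy an identity involving the solution of a linear backward SDE, then the portfolio is optimal. The theorem does not say when the identity has a solution. Solutions are exhibited for logarithmic and power utility, under further conditions on the coefficients. Junca and Serrano \cite{JS} extend the verification result to portfolio constraints and nonlinear wealth dynamics.

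In general semimartingale markets, Kramkov and Schachermayer \cite{KS99} prove existence when the value is finite and the asymptotic elasticity of the utility is less than one. This forces the utility to grow no faster than some power $v^\alpha$ with $\alpha<1$. Without it an optimizer may not exist; see also Biagini and Guasoni \cite{BG}. Kramkov and Schachermayer \cite{KS03} and, with consumption, Mostovyi \cite{Mo} show that the usual conclusions of duality theory hold precisely when the primal and dual value functions are finite. This leaves open how to decide that finiteness in a given incomplete market. Criteria in terms of the coefficients are known for special utilities. For logarithmic utility see Goll and Kallsen \cite{GK} and, with regime switching, Choulli and Yin \cite{CY}. For power utility see Nutz \cite{Nu} and, on an infinite horizon, Gutekunst, Herdegen and Hobson \cite{GHH}. We are not aware of a sharp explicit criterion for general utilities in the present model, even in the compound Poisson case.

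We first show that the condition of \cite{LS} becomes necessary and sufficient, for any utilities with finite value, once a multiplier for the solvency constraint is included (Theorem \ref{thm:opt}). Our main result, Theorem \ref{thm:main}, replaces the hypothesis that this condition can be solved by an explicit inequality. Let $R$ be the spectral radius of the matrix \eqref{eq:A}, which compares expected jumps with drifts. For an agent who uses one unbounded utility $U$ for both consumption and terminal wealth, a unique optimal pair exists if
\[
\liminf_{v\to\infty}\frac{\ln\ln v}{\ln v}\,\ln\frac{v}{U(v)}>\ln R,
\]
and the value is infinite if the opposite strict inequality holds. Asymptotic elasticity less than one makes the left side infinite.

Theorem \ref{thm:exact} examines the case of equality when $R>1$, the chain is irreducible, and the jumps in each regime have one sign and a moment of order greater than one. The critical growth is then
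\[
\Phi(v)=\sup_{s\ge2}\,v^{1-1/s}e^{-Tp(s)/s},
\]
where $p(s)$ is an explicit power of a Perron root. The value is finite if and only if $U=O(\Phi)$. The usual conclusions of duality theory hold if and only if $U=o(\Phi)$. Under any concave growth bound that is not $o(\Phi)$, there are utilities with finite value and no optimal pair.

The main difficulty in this last theorem comes from incompleteness. Different power utilities have different optimal martingale measures, and we need a single measure that is nearly optimal for all of them. We obtain it by estimating the relevant power from the observed jump times, on blocks of doubling length. Plug-in estimates and doubling are familiar devices in sequential prediction \cite{CBL}. The matching lower bound combines the classical exponential tilting of Markov additive processes with a feedback correction.

The paper is arranged as follows. Section 2 sets out the model. Section 3 contains the optimality condition and the main result. In Section 4 we prove two moment estimates and identify the critical growth. Section 5 treats two regimes and gives examples.

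\section{Market model and the portfolio-consumption problem}

Fix a horizon $T>0$ and a finite set $\calI$ of regimes. The mark space is $E=E_0\times\calI$, with $E_0$ Euclidean, and $j(z)$ is the second coordinate of $z\in E$. For each $i\in\calI$ we are given numbers $r_i>0$ and $\mu_i$, a finite measure $\nu_i$ on $E$ of mass $\lambda_i>0$, and a $\nu_i$-integrable map $f_i:E\to(-1,\infty)\setminus\{0\}$.

In regime $i$ the market waits an exponential time with parameter $\lambda_i$, draws a mark $z$ with law $\nu_i/\lambda_i$, and moves to regime $j(z)$. Let $\eps(t)$ be the regime at time $t$ and let $(\tau_n,z_n)_{n\ge1}$ be the jump times and marks. We write $\gamma(dz,dt)$ for their counting measure and $N_t$ for the number of jumps up to time $t$. The filtration $(\calF_t)$ is the completed one generated by $\gamma$. The initial regime is fixed, and regimes that cannot be reached from it are deleted. When the chain is started from another regime $j$ we write $\E_j$.

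A time subscript on a coefficient means evaluation at $\eps(t-)$; for instance, $f_t=f_{\eps(t-)}$. The compensator of $\gamma$ is $\rho(dz,dt)=\nu_t(dz)\,dt$, and $\tilde\gamma=\gamma-\rho$. ``Almost everywhere'' refers to $\Prob\otimes dt$ or to $\Prob\otimes\rho$. A predictable relation holds a.e.\ if and only if it holds a.s.\ at every $(\tau_n,z_n)$ with $\tau_n\le T$. On $\{N_T=n\}$ the law of the times and marks is
\begin{equation}\label{eq:law}
e^{-\int_0^T\lambda_t\,dt}\prod_{k=1}^n\nu_{i_{k-1}}(dz_k)\,dt_k,\qquad 0<t_1<\dots<t_n\le T,
\end{equation}
where $i_0=\eps(0)$ and $i_k=j(z_k)$. In particular $\Prob(N_T=n)\le C^n/n!$. Throughout, $C\ge1$ denotes a constant that may change from line to line.

The money account and the stock satisfy
\[
dB_t=r_tB_t\,dt,\quad B_0=1,\qquad dS_t=S_{t-}\Bigl[\mu_t\,dt+\int_Ef_t(z)\,\gamma(dz,dt)\Bigr].
\]
The model of \cite{LS} is the case $\nu_i(dy\times\{j\})=\lambda_{ij}F_i(dy)$ for $j\ne i$, where the $\lambda_{ij}$ are the transition rates and $f_i$ depends only on $y$. We record the new regime in the mark so that $\eps$ is adapted.

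\begin{assumption}\label{A1}
Each regime $i$ is either \emph{two-sided}, meaning that $\nu_i(f_i>0)>0$ and $\nu_i(f_i<0)>0$, or \emph{one-sided}, meaning that $(\mu_i-r_i)f_i<0$ $\nu_i$-a.e.
\end{assumption}

This assumption is in force throughout. Any other kind of regime allows arbitrage, and leaves empty the set of martingale measures used in \cite{LS}. Put $\xi_i=-f_i/(\mu_i-r_i)$ in one-sided regimes and $\xi_i=0$ in two-sided ones. Define
\begin{equation}\label{eq:A}
A_{ij}:=\int_{\{j(z)=j\}}\xi_i(z)\,\nu_i(dz),\qquad R:=\text{the spectral radius of }A.
\end{equation}

A portfolio-consumption pair is a predictable process $(\pi,c)$ with $c\ge0$ and $\int_0^T(|\pi_t|+c_t)\,dt<\infty$ a.s. Its wealth $V=V^{x,\pi,c}$ is the pathwise solution of
\begin{equation}\label{eq:V}
dV_t=(r_tV_{t-}-c_t)\,dt+\pi_tV_{t-}\Bigl[(\mu_t-r_t)\,dt+\int_Ef_t(z)\,\gamma(dz,dt)\Bigr],\qquad V_0=x.
\end{equation}
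We write $(\pi,c)\in\calA(x)$ if $V\ge0$. In that case $V$ stays at zero once $V$ or $V_-$ reaches zero. Moreover $\pi_t\in\Pi_t$ a.e.\ on $\{V_{t-}>0\}$, where
\[
\Pi_i:=\{\pi\in\mathbb R:1+\pi f_i\ge0\ \ \nu_i\text{-a.e.}\}\supset[0,1].
\]
This interval is bounded in a two-sided regime. In a one-sided regime we call $q=-\pi(\mu_i-r_i)$ the \emph{betting rate}. The position costs a fraction $q$ of wealth per unit of time, and a jump multiplies wealth by $1+q\xi_i(z)$. The allowed rates are bounded below and include all $q\ge0$.

The utilities are those of \cite{LS}. The functions $U_1(t,\cdot)$ and $U_2$ are strictly increasing, strictly concave and $C^1$ on $(0,\infty)$. Their derivatives tend to $\infty$ at $0$ and to $0$ at $\infty$ (the Inada conditions). Both $U_1$ and its derivative in the second variable are continuous on $[0,T]\times(0,\infty)$. Values at $0$ are defined as limits.

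Put $U(t,\cdot)=U_1(t,\cdot)$ for $t<T$ and $U(T,\cdot)=U_2$, and let $I(t,\cdot)$ be the inverse of $U'(t,\cdot)$. Let $\m$ be Lebesgue measure on $[0,T)$ plus a unit mass at $T$, and write $\langle X\rangle=\E\int X_t\,\m(dt)$. The \emph{plan} of an admissible pair is the process $g$ with $g_t=c_t$ for $t<T$ and $g_T=V_T$. The problem is
\begin{equation}\label{eq:problem}
\vartheta(x):=\sup\,\langle U(\cdot,g)\rangle=\sup\,\E\Bigl[\int_0^TU_1(t,c_t)\,dt+U_2(V_T)\Bigr],
\end{equation}
where the supremum is over pairs in $\calA(x)$ for which the negative part of $U(\cdot,g)$ is integrable.

Plans can be added and multiplied by positive constants, along with their initial wealths. The \emph{safe pair} $\pi=0$, $c=x/(T+1)$ has a bounded plan that is at least $x/(T+1)$. Thus $\vartheta$ is concave and greater than $-\infty$. It is therefore finite everywhere or infinite everywhere.

We measure the growth of the utilities by
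\[
\oU(v):=\max\Bigl\{1,\,U_2(v),\,\max_tU_1(t,v)\Bigr\},\qquad
\uU(v):=\max\Bigl\{1,\,U_2(v),\,\min_tU_1(t,v)\Bigr\}.
\]
If $U_1(t,v)=d(t)u(v)$ with $d$ positive and continuous, then $\uU\le\oU\le C\uU$. By Dini's theorem, $\oU(v)/v\to0$ as $v\to\infty$. Hence $\oU^*(y):=\sup_{v>0}\{\oU(v)-vy\}$ is finite, positive and nonincreasing for $y>0$.

We call the problem \emph{well posed} if both of the following hold:
\begin{itemize}
\item $\vartheta$ is finite, strictly concave and $C^1$, and satisfies the Inada conditions;
\item for each $x>0$ there is an optimal pair $(\hat\pi,\hat c)$, unique a.e., and almost every path of $\hat\pi$ is essentially bounded.
\end{itemize}

\begin{remark}
In \cite{LS} portfolios must satisfy $\int_0^T\pi_t^2\,dt<\infty$. Our three theorems hold for that class too. It is stable under the sums and pastings used below, and it contains our test strategies and the optimal pair of a well-posed problem.
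\end{remark}

\section{Optimality condition and main result}

For a positive predictable map $\varphi(t,z)$ put
\[
\zeta_t^\varphi:=\mu_t-r_t+\int_Ef_t(z)\varphi(t,z)\,\nu_t(dz),\qquad
\kappa_t^\varphi:=\sup_{\pi\in\Pi_t}\pi\zeta_t^\varphi\ge0.
\]
Let $\Theta$ be the set of such maps with $\int_0^T\bigl[\int_E(1+|f_t|)\varphi\,d\nu_t+\kappa_t^\varphi\bigr]dt<\infty$ a.s. For $\varphi\in\Theta$ define
\[
Z_t^\varphi:=\exp\Bigl(\int_0^t\!\!\int_E(1-\varphi)\,d\nu_u\,du\Bigr)\prod_{\tau_n\le t}\varphi(\tau_n,z_n),\qquad
H_t^\varphi:=\frac{Z_t^\varphi}{B_t}\,e^{-\int_0^t\kappa_u^\varphi\,du},
\]
and $\uH^\varphi:=\inf_{t\le T}H_t^\varphi$. The multiplier $\kappa$ is the device of Cvitani\'c and Karatzas \cite{CK}, used for marked point processes in \cite{JS}. Here it is applied to the solvency sets $\Pi_i$. The state-price densities of \cite{LS} have $\zeta=\kappa=0$.

Let $\Theta_0$ consist of the bounded $\varphi\in\Theta$ with $\zeta^\varphi=0$. For these we have $Z^\varphi\le C^{1+N_T}$. So $Z^\varphi$ is a martingale, and it is the density of an equivalent local martingale measure for $S/B$. In a one-sided regime, $\zeta_t^\varphi=0$ means that $\int_E\xi_t\varphi\,d\nu_t=1$.

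We start with the standard budget constraint.

\begin{lemma}\label{lem:budget}
For $\varphi\in\Theta$ and $(\pi,c)\in\calA(x)$, the process $H_t^\varphi V_t+\int_0^tH_u^\varphi c_u\,du$ is a supermartingale. In particular $\langle H^\varphi g\rangle\le x$.
\end{lemma}

\begin{proof}
By the product rule, its differential is
\[
H_{t-}^\varphi V_{t-}\Bigl\{(\pi_t\zeta_t^\varphi-\kappa_t^\varphi)\,dt+\int_E\bigl[\varphi(1+\pi_tf_t)-1\bigr]\,\tilde\gamma(dz,dt)\Bigr\}.
\]
On $\{V_{t-}>0\}$ the drift is nonpositive and $\varphi(1+\pi_tf_t)\ge0$. The $\nu_t$-integral of this last function is at most $\int\varphi\,d\nu_t+\kappa_t^\varphi+C|\pi_t|$, which is integrable in time. So the stochastic integral is a local martingale. Since the process is nonnegative, the claim follows.
\end{proof}

Put $\calX^\varphi(y):=\langle H^\varphi I(\cdot,yH^\varphi)\rangle$. When this is finite, let
\[
Y_t:=\E\Bigl[\int_{[t,T]}H_u^\varphi I(u,yH_u^\varphi)\,\m(du)\Bigm|\calF_t\Bigr].
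\]
This is a supermartingale with $Y_T>0$, so its paths are bounded away from zero. By martingale representation \cite[Chapter VIII, T8]{Br}, there is a predictable $\beta$ with $\int_0^T\!\int_E|\beta|\,d\rho<\infty$ a.s.\ such that
\begin{equation}\label{eq:bsde}
dY_t=-H_t^\varphi I(t,yH_t^\varphi)\,dt+\int_E\beta(t,z)\,\tilde\gamma(dz,dt),\qquad Y_T=H_T^\varphi I(T,yH_T^\varphi).
\end{equation}
The sufficiency half of the next theorem is essentially \cite[Theorem 3.7]{LS} and \cite[Theorem 4.5]{JS}. The converse needs neither a growth condition nor finiteness of the dual value function.

\begin{theorem}\label{thm:opt}
Suppose that $\vartheta(x)<\infty$. A portfolio-consumption pair $(\hat\pi,\hat c)$ is admissible and optimal for $x$ if and only if there are $\varphi\in\Theta$ and $\hat y>0$ with $\calX^\varphi(\hat y)=x$ such that, a.e.,
\begin{equation}\label{eq:opt}
\hat c_t=I(t,\hat yH_t^\varphi),\qquad
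1+\hat\pi_tf_t(z)=\frac1{\varphi(t,z)}\Bigl[1+\frac{\beta(t,z)}{Y_{t-}}\Bigr],\qquad
\hat\pi_t\zeta_t^\varphi=\kappa_t^\varphi.
\end{equation}
Here $(Y,\beta)$ is the pair in \eqref{eq:bsde} for $y=\hat y$. In that case
\begin{equation}\label{eq:value}
V^{x,\hat\pi,\hat c}=Y/H^\varphi,\qquad \vartheta(x)=\bigl\langle U\bigl(\cdot,I(\cdot,\hat yH^\varphi)\bigr)\bigr\rangle.
\end{equation}
\end{theorem}

\begin{proof}
Assume \eqref{eq:opt} and let $X=Y/H^\varphi$. Then $X_0=x$, and a jump multiplies $X$ by $1+\hat\pi f$. Between jumps,
\[
\frac{\dot X_t+\hat c_t}{X_t}=r_t+\kappa_t^\varphi+\int_E\Bigl(\varphi-1-\frac{\beta}{Y_{t-}}\Bigr)d\nu_t
=r_t+\kappa_t^\varphi-\hat\pi_t\int_Ef_t\varphi\,d\nu_t=r_t+\hat\pi_t(\mu_t-r_t).
\]
So $X$ solves \eqref{eq:V}, and the plan of the pair is $\hat g=I(\cdot,\hat yH^\varphi)$. For any plan $g$ with initial wealth $x$, concavity gives $U(\cdot,g)\le U(\cdot,\hat g)+\hat yH^\varphi(g-\hat g)$. Taking the safe pair shows that the negative part of $U(\cdot,\hat g)$ is integrable. Lemma \ref{lem:budget} then gives optimality and \eqref{eq:value}.

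Conversely, let $(\hat\pi,\hat c)$ be optimal, with wealth $\hat V$ and plan $\hat g$. Put $D_t=U'(t,\hat g_t)\in(0,\infty]$.

\emph{Step 1: the first-order condition.} If $g$ is a plan with initial wealth $x$, then $\hat g+hg$ is a plan with initial wealth $(1+h)x$. Monotone convergence as $h\downarrow0$ gives $\langle Dg\rangle\le x\vartheta'_+(x)<\infty$. Applied to the safe pair, this shows that $\hat g>0$. Hence the paths of $\hat V$ are bounded away from zero. Applied to $g=\hat g$, it shows that $\hat y:=\langle D\hat g\rangle/x$ is finite.

Suppose that $g$ is bounded below by a positive constant. The quotients $[U(\cdot,\hat g+h(g-\hat g))-U(\cdot,\hat g)]/h$ increase to $D(g-\hat g)$ as $h\downarrow0$, and they are integrable for $h=1$. Optimality therefore gives
\begin{equation}\label{eq:foc}
\langle D(g-\hat g)\rangle\le0.
\end{equation}
Mixing with the safe pair extends this to every plan with initial wealth $x$.

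\emph{Step 2: a deflator.} Define
\[
Y_t=\hat y^{-1}\E\Bigl[\int_{[t,T]}D_u\hat g_u\,\m(du)\Bigm|\calF_t\Bigr],\qquad H=Y/\hat V.
\]
Then $H_0=1$ and $\hat yH_T=D_T$. Let $(\pi,c)$ be admissible with positive wealth $V$, and take $t'<t$ and $F\in\calF_{t'}$. Modify the optimal pair on $F$ as follows. During $(t',t]$ use $(\pi,c)$, scaled by $\hat V_{t'}/V_{t'}$. After $t$ return to the optimal pair, scaled to the current wealth. For this plan \eqref{eq:foc} reads
\[
\E\Bigl[\one_F\frac{\hat V_{t'}}{V_{t'}}\Bigl(H_tV_t+\hat y^{-1}\int_{t'}^tD_uc_u\,du\Bigr)\Bigr]\le\E\bigl[\one_FH_{t'}\hat V_{t'}\bigr].
\]
Hence $M^{\pi,c}:=HV+\hat y^{-1}\int_0^\cdot Dc\,du$ is a supermartingale. By construction $M^{\hat\pi,\hat c}$ is a martingale. Let $\beta$ be its representation coefficient.

\emph{Step 3: identification.} Since $Y$ and $\hat V$ are positive, the second identity in \eqref{eq:opt} defines a positive predictable $\varphi$. The process $H$ is absolutely continuous between jumps. So for some predictable, pathwise integrable $h$,
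\[
dH_t=H_{t-}\Bigl[h_t\,dt+\int_E(\varphi-1)\,\gamma(dz,dt)\Bigr].
\]
Apply Step 2 with $c=kV_-$, for rational $k\ge0$, and with $\pi$ equal in each regime to a rational number for which $1+\pi f_i>0$ a.e. A supermartingale of finite variation has locally integrable variation \cite[I.4.23]{JSh}. The choices $\pi=0$ and $\pi=1$ therefore give $\int_0^T\!\int_E(1+|f|)\varphi\,d\rho<\infty$. The drift of $M^{\pi,c}$, divided by $H_{t-}V_{t-}$, is
\[
b_t(\pi,k)=h_t+r_t+\int_E(\varphi-1)\,d\nu_t+\pi\zeta_t^\varphi+k\Bigl(\frac{D_t}{\hat yH_{t-}}-1\Bigr).
\]
By density, $b_t\le0$ on $\Pi_t\times[0,\infty)$ a.e. On the other hand $b_t(\hat\pi_t,\hat c_t/\hat V_{t-})=0$ and $\hat c_t>0$. As $b_t$ is affine, it follows that
\[
D_t=\hat yH_t,\qquad \hat\pi_t\zeta_t^\varphi=\kappa_t^\varphi,\qquad h_t=-r_t-\kappa_t^\varphi-\int_E(\varphi-1)\,d\nu_t\qquad\text{a.e.}
\]
Thus $\varphi\in\Theta$, $H=H^\varphi$ and $\hat g=I(\cdot,\hat yH^\varphi)$. Consequently $\calX^\varphi(\hat y)=x$, and $(Y,\beta)$ is the pair in \eqref{eq:bsde}.
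\end{proof}

For existence we use \cite[Theorem 2.3]{Mo}, with clock $\m$ and utility field $U(t,B_tv)$. In that theorem plans are optional processes, financed by arbitrary $S/B$-integrable strategies with nonnegative wealth. It says the following in our setting. Suppose that the value is greater than $-\infty$ for all $x>0$. Suppose also that, for some equivalent local martingale measure with density process $Z$, the process $\sup_v\{U(t,v)-vyZ_t/B_t\}$ has $\Prob\otimes\m$-integrable positive part for every $y>0$. Then the value function is finite, strictly concave and $C^1$, and satisfies the Inada conditions. For each $x$ there is a unique optimal plan, and its marginal utility is finite $\Prob\otimes\m$-a.e.

\begin{proposition}\label{prop:exist}
Suppose that for each initial regime $j$ there is $\varphi^j\in\Theta_0$ such that
\[
\Xi(y):=\max_j\E_j\bigl[\oU^*(y\uH^{\varphi^j})\bigr]<\infty\qquad\text{for all }y>0.
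\]
Then the problem is well posed.
\end{proposition}

\begin{proof}
The result just quoted applies, and its optimal plan is positive. The discounted wealth financing it is a supermartingale under a martingale measure and is positive at $T$. So its paths are bounded away from zero, and the strategy is given by a proportion $\hat\pi$. Since there are finitely many jumps, integrability with respect to $S/B$ gives $\int_0^T|\hat\pi_t(\mu_t-r_t)|\,dt<\infty$. In one-sided regimes $\mu_i\ne r_i$, and in two-sided regimes $\Pi_i$ is bounded. Hence $\int_0^T|\hat\pi_t|\,dt<\infty$. Taking a predictable version of consumption, we obtain an optimal pair for \eqref{eq:problem}, and the two value functions agree.

Let $\varphi$, $\hat y$ and $H=H^\varphi$ be given by Theorem \ref{thm:opt}. The optimal plan $\hat g$ determines $H$ and $Y$, and hence $\hat V$. Since $f\ne0$, the jumps of $\hat V$ determine $\hat\pi$ a.e. This proves uniqueness.

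It remains to bound the betting rate $\hat q$ from above. Fix $t$ and rational $y,v>0$. Restart $\varphi^j$ at time $t$ with $j=\eps(t)$. The Markov property and Lemma \ref{lem:budget} give
\[
\E\Bigl[\int_{[t,T]}U(u,\hat g_u)\,\m(du)\Bigm|\calF_t\Bigr]\le(T+1)\Xi(y)+y\hat V_t.
\]
With $v'=v/(2T+2)$, concavity gives $U(u,\hat g_u)\ge U(u,v')+\hat yH_u(\hat g_u-v')$. As $H$ is a supermartingale, the left side above is at least $-C(v)+\hat yH_t(\hat V_t-v/2)$, where $C(v)\ge0$ is nonincreasing in $v$. So on $\{\hat V_t\ge v\}$,
\[
H_t\le\omega(v):=\frac2{\hat y}\,\inf_{y\in\mathbb Q,\,y>0}\Bigl\{y+\frac{C(v)+(T+1)\Xi(y)}{v}\Bigr\}.
\]
The function $\omega$ is finite and decreases to $0$. By right-continuity, a.s.\ $H_t\le\omega(\hat V_t/2)$ for all $t$. Evaluating at the jumps, we get
\[
H_{t-}\varphi(t,z)\le\omega\bigl(\hat V_{t-}(1+\hat q_t\xi_t(z))/2\bigr)\qquad\text{a.e.\ in one-sided regimes.}
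\]
If $\hat q_t>0$, then $\hat\pi_t$ is interior to $\Pi_t$. By \eqref{eq:opt} this forces $\zeta_t^\varphi=0$, that is, $\int\xi_t\varphi\,d\nu_t=1$. Therefore
\[
0<\inf_uH_u\le\int_E\xi_t\,\omega\Bigl(\tfrac12(1+\hat q_t\xi_t)\inf_u\hat V_u\Bigr)\,d\nu_t.
\]
By dominated convergence, the right side tends to $0$ as $\hat q_t\to\infty$. So $\hat q$ is essentially bounded on almost every path.
\end{proof}

Lower bounds for the value will come from capped payoffs with large mean. For $K>0$ let $G(K)$ be the supremum of $\E[W]$ over deterministic times $t_*<T$, bounded $\pi$ with $(\pi,0)\in\calA(1)$, and $\calF_{t_*}$-measurable $W$ with
\[
0\le W\le\min\bigl\{V_{t_*}^{1,\pi,0},\;K,\;K(T-t_*)\bigr\}.
\]

\begin{lemma}\label{lem:G}
Let $x>0$, $x'=x/(T+1)$ and $J_0(x)=\int U(t,x')\,\m(dt)$. If $\uU(xK)>\oU(x')$, then
\[
\vartheta(2x)\ge J_0(x)+\frac{G(K)}K\bigl[\uU(xK)-\oU(x')\bigr].
\]
\end{lemma}

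\begin{proof}
Use wealth $x$ for the safe pair. Invest the other $x$ according to $\pi$ until $t_*$, and in the money account afterwards. This allows us either to add $w=xW$ to terminal wealth, or to add $w=xW/(T-t_*)$ to the consumption rate on $(t_*,T)$. In both cases $0\le w\le xK$, so concavity gives
\[
U(t,x'+w)\ge U(t,x')+\frac w{xK}\bigl[U(t,xK)-U(t,x')\bigr].
\]
Choose the first option if $\uU(xK)=U_2(xK)$ and the second otherwise, and integrate.
\end{proof}

For $u=\oU$ or $u=\uU$ define
\[
\Gamma(u):=\liminf_{v\to\infty}\frac{\ln\ln v}{\ln v}\,\ln\frac v{u(v)}\in[0,\infty].
\]
We can now state the main result, with the convention $\ln0=-\infty$.

\begin{theorem}\label{thm:main}
Let Assumption \ref{A1} hold.
\begin{itemize}
\item[(a)] Suppose that $\Gamma(\oU)>\ln R$, which is automatic if $R<1$. Alternatively, suppose that $R=1$ and $A$ is irreducible. Then the problem is well posed. In particular, for every $x>0$ the system \eqref{eq:opt} has a solution with $\calX^\varphi(\hat y)=x$, and \eqref{eq:value} gives the optimal wealth and the value.
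\item[(b)] If $\Gamma(\uU)<\ln R$, then $\vartheta(x)=\infty$ for every $x>0$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) We first choose $R'\ge1$ and a positive vector $a$ with $Aa\le R'a$. If $R=1$ and $A$ is irreducible, take $R'=1$ and the Perron vector. If $R<1$, take $R'=1$. In the remaining case take $R'>R$ and $\eta$ with $\ln R'<\eta<\Gamma(\oU)$. In the last two cases put $a=\sum_{k\ge0}(A/R')^k\one$.

In regime $i$ start from the function $z\mapsto a_{j(z)}/(R'a_i)$. If $i$ is one-sided, its integral against $\xi_i\,d\nu_i$ is at most one, so adding a nonnegative constant makes $\zeta=0$. If $i$ is two-sided, the same is achieved by adding a nonnegative multiple of $\one_{\{f_i>0\}}$ or of $\one_{\{f_i<0\}}$. This defines $\varphi\in\Theta_0$. The ratios of the $a_i$ telescope, so from any initial regime
\[
\uH^\varphi\ge C^{-1}(R')^{-N_T}.
\]
If $R'=1$, Proposition \ref{prop:exist} applies at once.

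If $R'>1$, then $\oU(v)\le v\exp(-\eta\ln v/\ln\ln v)$ for large $v$. Fix $y>0$ and put $y_n=yC^{-1}(R')^{-n}$. For large $v$, the inequality $\oU(v)\ge vy_n$ implies $\eta\ln v/\ln\ln v\le n\ln R'+O(1)$. Hence it implies $\ln v\le(\eta^{-1}\ln R'+o(1))\,n\ln n$. Since $\oU(v)\le C(1+v)$, we obtain
\[
\oU^*(y_n)\le\exp\bigl\{(\eta^{-1}\ln R'+o(1))\,n\ln n\bigr\}.
\]
This is summable against $C^n/n!$, so Proposition \ref{prop:exist} applies again.

(b) Let $A_L$ be the matrix \eqref{eq:A} with $\xi_i\wedge L$ in place of $\xi_i$. Choose $L$ so large that its spectral radius satisfies $\ln R_L>\Gamma(\uU)$. Take a nonnegative right eigenvector for $R_L$, and a regime $i$ at which it is largest. Then $(A_L^n\one)_i\ge R_L^n$ for all $n$.

Stay in the money account until $T/4$. If $\eps(T/4)=i$, which has positive probability, bet at rate $q=8n/T$ in one-sided regimes. Stop after $n$ further jumps or at $t_*=T/2$, whichever comes first. Let $\sigma$ be the time these $n$ jumps take, and let $\xi^{(1)},\dots,\xi^{(n)}$ be the corresponding values of $\xi$. The wealth at $t_*$ is at least
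\[
W=\one_{\{\eps(T/4)=i,\ \sigma\le T/4\}}\;e^{-q\sigma}\prod_{k=1}^nq\,(\xi^{(k)}\wedge L),
\]
and $W\le(qL)^n$. Integrating over these $n$ jumps as in \eqref{eq:law},
\[
\E[W]\ge C^{-1}(A_L^n\one)_i\int_{0<t_1<\dots<t_n\le T/4}q^ne^{-qt_n}\,dt_1\cdots dt_n\ge\tfrac12C^{-1}R_L^n.
\]
Indeed, the integral is the probability that a gamma variable of mean $T/8$ is at most $T/4$.

Given a large $K$, take the largest $n$ with $(8nL/T)^n\le K\min\{1,T/2\}$. Then $n\sim\ln K/\ln\ln K$, so
\[
G(K)\ge\exp\bigl\{(\ln R_L+o(1))\ln K/\ln\ln K\bigr\}.
\]
Along some sequence $K\to\infty$ we have $\uU(xK)/K\ge\exp\{-(\Gamma(\uU)+o(1))\ln K/\ln\ln K\}$. Lemma \ref{lem:G} now gives $\vartheta(2x)=\infty$.
\end{proof}

\section{Moment estimates and the critical utility function}

In this section we sharpen the threshold of Theorem \ref{thm:main} to within a constant factor. We work under the following assumption.

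\begin{assumption}\label{A2}
All regimes are one-sided, $A$ is irreducible, $R>1$, and $\int_E|f_i|^{1+\delta}\,d\nu_i<\infty$ for all $i$ and some $\delta\in(0,1]$.
\end{assumption}

For $0\le\alpha<1+\delta$ put $A(\alpha)_{ij}=\int_{\{j(z)=j\}}\xi_i^\alpha\,d\nu_i$. These matrices are irreducible and have the same zero entries. Let $R(\alpha)=e^{\Lambda(\alpha)}$ be the Perron root, and let $a(\alpha)$ be the positive right eigenvector with sum one. The root is simple, so both are smooth on $(0,1+\delta)$. Define
\begin{equation}\label{eq:Phi}
p(s):=R(1-1/s)^s\quad(s\ge2),\qquad \Phi(v):=\sup_{s\ge2}\,v^{1-1/s}e^{-Tp(s)/s}\quad(v\ge0).
\end{equation}
As $s\to\infty$ we have $\ln p(s)=s\ln R+O(1)$ and $(\ln p)'(s)\to\ln R$. The function $\Phi$ increases to $\infty$, and $\Phi(v)/v$ decreases to $0$. For any $s_1$, the supremum may be restricted to $s\ge s_1$ once $v$ is large. Consequently
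\begin{equation}\label{eq:regvar}
\lim_{K\to\infty}\Phi(xK)/\Phi(K)=x,\qquad x>0.
\end{equation}
In the next two propositions, constants depend only on the market and on $T$. In particular they do not depend on $s$.

\begin{proposition}\label{prop:upper}
For each initial regime there is a single $\varphi\in\Theta_0$ such that
\[
\E\bigl[(\uH^\varphi)^{1-s}\bigr]\le C^se^{Tp(s)}\qquad\text{for all }s\ge2.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: construction.} Fix $s_0\ge2$ with $(\ln p)'\ge\frac12\ln R$ on $[s_0,\infty)$. For $\sigma\ge s_0$ write $a^\sigma=a(1-1/\sigma)$ and
\[
\psi_i^\sigma(z):=\frac{a^\sigma_{j(z)}}{a^\sigma_i}\,\min\bigl\{1,\,(p(\sigma)\xi_i(z))^{-1/\sigma}\bigr\}.
\]
Then $\psi_i^\sigma\le C$. Since $p(\sigma)^{1/\sigma}=R(1-1/\sigma)$, the eigenvalue equation gives $\int\xi_i\psi_i^\sigma\,d\nu_i\le1$.

For $l\ge0$, block $l$ consists of the jumps with index $2^l\le k<2^{l+1}$. Its duration is $D_l=\tau_{2^{l+1}-1}-\tau_{2^l-1}$, where $\tau_0=0$. Put $\sigma_0=s_0$, and for $l\ge1$ define $\sigma_l\ge s_0$ by
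\[
p(\sigma_l)=\max\bigl\{p(s_0),\,2^{l-1}/D_{l-1}\bigr\}.
\]
For $k$ in block $l$ and $t\in(\tau_{k-1},\tau_k]$, set
\[
\varphi(t,z):=w_k\,\psi^{\sigma_l}_{\eps(t-)}(z)+b_k,\qquad w_k:=1-(k+1)^{-2},
\]
where $b_k$ does not depend on $z$ and is chosen so that $\int\xi_t\varphi\,d\nu_t=1$. Then $C^{-1}(k+1)^{-2}\le b_k\le C$, and $\varphi\in\Theta_0$.

Write $\varphi_k=\varphi(\tau_k,z_k)$. We have $H^\varphi\ge C^{-1}Z^\varphi$ and $Z_T^\varphi\ge C^{-1}\prod_{k\le N_T}\varphi_k$. It suffices to prove that
\begin{equation}\label{eq:goal}
\E\prod_{k\le N_T}\varphi_k^{1-s}\le C^se^{Tp(s)}\qquad\text{for large }s.
\end{equation}
Indeed, Doob's $L^{s-1}$ inequality for the submartingale $1/Z^\varphi$ then gives the proposition for large $s$, and Jensen's inequality gives it for the remaining $s$. From now on $p=p(s)$ and $\alpha=1-1/s$.

\emph{Step 2: integration over the marks.} In \eqref{eq:law} fix $n$ and the jump times. This fixes the $\sigma_l$. Put
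\[
\theta_l=\frac s{\sigma_l}-1,\qquad
\chi_l=\begin{cases}\theta_l^2,&\theta_l\le\delta/2,\\ s^2,&\theta_l>\delta/2.\end{cases}
\]
Consider a block $l\ge1$ with $2^l\le n$. Let $n'\le2^l$ be the number of its indices that are at most $n$. Let $i$ and $i'$ be the regimes before the first and after the last of these jumps. We claim that, with the product taken over these indices,
\begin{equation}\label{eq:block}
\int\Bigl(\frac{a^s_{i'}}{a^s_i}\Bigr)^{s-1}\prod_k\Bigl(\frac{\varphi_k}{w_k}\Bigr)^{1-s}\nu_{i_{k-1}}(dz_k)\le C\,p^{n'}\exp\bigl\{Cn'(p^{-1}+\chi_l)\bigr\}.
\end{equation}
We drop the index $l$ from $\sigma_l$ and $\theta_l$.

Suppose first that $\theta\le\delta/2$, and use $\varphi_k/w_k\ge\psi^\sigma$. The eigenvector ratios telescope, and their total contribution is
\[
\Bigl(\frac{a^s_{i'}\,a^\sigma_i}{a^\sigma_{i'}\,a^s_i}\Bigr)^{s-1}\le e^{Cs|1/\sigma-1/s|}=e^{C|\theta|}\le C.
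\]
We have $1-1/\sigma=\alpha-\theta/s$ and $(s-1)/\sigma=\alpha+\alpha\theta$. Bounding a maximum by a sum, we see that the remaining integral is at most $(M^{n'}\one)_i$, where
\[
M=A(0)+R(\alpha-\theta/s)^{s-1}A(\alpha+\alpha\theta).
\]
Here $R(\alpha-\theta/s)^{s-1}$ lies between $C^{-1}p$ and $Cp$.

If $|\theta|\le\delta/2$, then $\alpha+\alpha\theta\in[1/4,1+\delta/2]$. For $\alpha'$ in this interval we have, entrywise, $A(0)\le CA(\alpha')$ and $A(\alpha')^{n'}\one\le CR(\alpha')^{n'}\one$. Moreover, Taylor's formula gives
\[
(s-1)\Lambda(\alpha-\theta/s)+\Lambda(\alpha+\alpha\theta)=s\Lambda(\alpha)+O(\theta^2)=\ln p+O(\theta^2),
\]
because the terms of first order cancel. Thus $(M^{n'}\one)_i\le C(1+C/p)^{n'}p^{n'}e^{Cn'\theta^2}$, which gives \eqref{eq:block}.

If $-1<\theta<-\delta/2$, the entries of $M$ are at most $Cp$. Then \eqref{eq:block} follows from $\theta^2\ge\delta^2/4$.

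Suppose finally that $\theta>\delta/2$. Then $\sigma<s$, and since $D_{l-1}\le T$ we get $2^{l-1}/T\le p(\sigma)\le p$. So $k+1\le4pT$ throughout the block, and $\varphi_k\ge b_k\ge e^{-Cs}$. The left side of \eqref{eq:block} is therefore at most $e^{Cs^2n'}$. This proves the claim.

Now apply \eqref{eq:block} block by block, starting from the last. Block $0$ contributes at most $C^s$. The product of the inserted factors $(a^s_{i'}/a^s_i)^{s-1}$ telescopes and is at least $C^{-s}$, and $\prod_kw_k\ge1/2$. Hence the integral of $\prod_{k\le n}\varphi_k^{1-s}$ over all the marks is at most
\[
C^sp^ne^{Cn/p}\prod_{l\ge1,\;2^l\le n}Q_l,\qquad Q_l:=C\exp(C2^l\chi_l).
\]
Let $\E'$ denote expectation when $(\tau_k)$ is a Poisson process of rate $p$ on $[0,\infty)$. Dropping the exponential factor in \eqref{eq:law} and summing over $n$, we obtain
\begin{equation}\label{eq:poisson}
\E\prod_{k\le N_T}\varphi_k^{1-s}\le C^se^{pT}\,\E'\Bigl[e^{CN_T/p}\prod_{l\ge1,\;2^l\le N_T}Q_l\Bigr].
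\end{equation}

\emph{Step 3: integration over the times.} Under $\E'$ the variables $u_l=pD_{l-1}/2^{l-1}$ are independent, and $u_l$ is the mean of $2^{l-1}$ independent standard exponentials. Also $p(\sigma_l)=\max\{p(s_0),p/u_l\}$. So $Q_l$ is a function of $u_l$, and $|\sigma_l-s|\le C|\ln u_l|$.

Let $h(u)=u-1-\ln u$, which is at least $C^{-1}\min\{|\ln u|,\ln^2u\}$. If $\theta_l\le\delta/2$, then $|\theta_l|\le\min\{1,C|\ln u_l|/s\}$, and hence $\theta_l^2\le Ch(u_l)/s$. If $\theta_l>\delta/2$, then $s-\sigma_l\ge\delta s/3$. In this case $u_l\ge p/p(\sigma_l)\ge R^{\delta s/6}$, so $h(u_l)\ge s^3$ for large $s$. In both cases $\chi_l\le Ch(u_l)/s$. For large $s$ it follows that
\[
Q_l^2\le C\exp\bigl(\tfrac12\,2^{l-1}h(u_l)\bigr).
\]
By Chernoff's bound, $2^{l-1}h(u_l)$ exceeds $t$ with probability at most $2e^{-t}$. Thus $\E'[Q_l^2]\le C$, uniformly in $l$ and $s$.

For each fixed $b$, the quantity $\E'[e^{bN_T/p}]=\exp\{pT(e^{b/p}-1)\}$ is bounded in $s$. So $\E'[e^{2CN_T/p};N_T\ge2^L]\le C'e^{-2\cdot2^L/p}$. Split according to the events $\{2^L\le N_T<2^{L+1}\}$ and use the Cauchy--Schwarz inequality. The expectation on the right of \eqref{eq:poisson} is then at most
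\[
1+\sum_{L\ge0}C^{L+1}e^{-2^L/p}.
\]
Choose an integer $k$ with $2^k>C$ and use $e^{-t}\le k!\,t^{-k}$. The sum is $O(p^k)$, which is $e^{O(s)}$. This proves \eqref{eq:goal}.
\end{proof}

\begin{proposition}\label{prop:lower}
For all large $K$ we have $G(K)\ge C^{-1}K/\Phi(K)$.
\end{proposition}

\begin{proof}
Fix a large $s$, and put $\alpha=1-1/s$, $p=p(s)$ and $a=a(\alpha)$. Let $t_l=T(1-2^{-l})$ and $h_l=t_{l+1}-t_l$. Let $n$ be the largest integer with $pT2^{-n}\ge M_0$, where the constant $M_0\ge1$ is chosen below, and put $t_*=t_n$. Then $1\le n\le Cs$ and $M_0\le p(T-t_*)<2M_0$.

\emph{Step 1: change of measure.} Bet at a predictable rate $q_t\in[p/2,2p]$. The wealth at time $t$ is at least
\[
W_t:=e^{-\int_0^tq_u\,du}\prod_{\tau_k\le t}q_{\tau_k}\xi_{\tau_k}(z_k).
\]
The measures $\tilde\nu_i(dz)=\xi_i(z)^\alpha\,a_{j(z)}\,(R(\alpha)a_i)^{-1}\nu_i(dz)$ are probabilities. Let $\tilde\Prob$ be the law on $\calF_{t_*}$ under which $\gamma$ has compensator $q_t\tilde\nu_t(dz)\,dt$. Comparing the densities of the two laws and using $R(\alpha)=p^{1/s}$, we find
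\begin{equation}\label{eq:tilt}
W_{t_*}^\alpha\,\frac{d\Prob}{d\tilde\Prob}\ge C^{-1}\exp\Bigl(\frac{pt_*-L}s\Bigr),\qquad
L:=\sum_{\tau_k\le t_*}\ln\frac{q_{\tau_k}}p-\int_0^{t_*}(q_t-p)\,dt.
\end{equation}

Put $b_i=a_i'(\alpha)/a_i(\alpha)$. Differentiating the eigenvalue equation in $\alpha$ gives
\[
\int_E(\ln\xi_i+b_{j(z)}-b_i)\,d\tilde\nu_i=\Lambda'(\alpha).
\]
Hence, with $d(q):=q\,(\ln q+\Lambda'(\alpha)-1)$, the process
\[
M_t:=\ln W_t+b_{\eps(t)}-b_{\eps(0)}-\int_0^td(q_u)\,du
\]
is a $\tilde\Prob$-martingale. We have $|b_i|\le C$, $\int\ln^2\xi_i\,d\tilde\nu_i\le C$ and $|\ln q_t|\le Cs$. So the increments $\Delta_l=M_{t_l}-M_{t_{l-1}}$ satisfy
\begin{equation}\label{eq:var}
\tilde\E[\Delta_l^2]\le Cs^2ph_l.
\end{equation}

\emph{Step 2: feedback.} Take $q=p$ on $(0,t_1]$. For $1\le l<n$, let $q$ be equal on $(t_l,t_{l+1}]$ to the solution $q^{(l)}\in[p/2,2p]$ of
\[
h_l\bigl(d(q^{(l)})-d(p)\bigr)=-\Delta_l.
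\]
If there is no solution, we say that step $l$ fails and put $q^{(l)}=p$. This recursion defines $q$ path by path.

Since $d'\ge s/C$ on $[p/2,2p]$, failure requires $|\Delta_l|\ge sph_l/C$. By \eqref{eq:var}, the $\tilde\Prob$-probability that some step fails is at most $\sum_{l<n}C/(ph_l)\le C/M_0$, with $C$ independent of $M_0$. Fix $M_0$ so that this is at most $1/4$. If no step fails, then
\[
\ln W_{t_*}=t_*d(p)+\Delta_n+O(1)=Td(p)+\Delta_n+O(s).
\]
By \eqref{eq:var} we also have $\tilde\E[\Delta_n^2]\le Cs^2$.

In every case $|q^{(l)}-p|\le C|\Delta_l|/(sh_l)$. Therefore
\[
\tilde\E\int_0^{t_*}\frac{(q_t-p)^2}p\,dt\le Cn\le Cs.
\]
Under $\tilde\Prob$ the compensator of $L$ is $\int(q\ln(q/p)-q+p)\,dt$, and the predictable variation of its martingale part is $\int q\ln^2(q/p)\,dt$. Both lie between $0$ and $C\int(q-p)^2p^{-1}\,dt$. Thus $\tilde\E|L|\le Cs$. By Markov's inequality, there is a constant $C_1$ such that the event
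\[
F=\bigl\{|\ln W_{t_*}-Td(p)|\le C_1s,\ \ L\le C_1s\bigr\}
\]
has $\tilde\Prob(F)\ge1/2$.

\emph{Step 3: conclusion.} Put $W=W_{t_*}\one_F$ and $K_s=\exp\{Td(p)+C_2s\}$. Since $T-t_*\ge e^{-Cs}$, we can choose the constant $C_2$ so that $W\le K_s\min\{1,T-t_*\}$. By \eqref{eq:tilt} and \eqref{eq:Phi},
\[
G(K_s)\ge\tilde\E\Bigl[\one_FW_{t_*}^{1/s}\,W_{t_*}^\alpha\frac{d\Prob}{d\tilde\Prob}\Bigr]\ge C^{-1}K_s^{1/s}e^{Tp/s}\ge C^{-1}\frac{K_s}{\Phi(K_s)}.
\]
Finally, $K_s$ is continuous in $s$ and tends to infinity, so it takes every large value.
\end{proof}

We also need Simons' inequality \cite{Si}; see \cite{COR} for its use in attainment problems. Let $(J_n)$ be a uniformly bounded sequence of real functions on a set. Suppose that every combination $\sum_n\omega_nJ_n$, with $\omega_n\ge0$ and $\sum_n\omega_n=1$, attains its supremum. Then
\begin{equation}\label{eq:simons}
\sup\,\limsup_nJ_n\ge\inf\bigl\{\sup J:\ J\text{ is a finite convex combination of the }J_n\bigr\}.
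\end{equation}

\begin{theorem}\label{thm:exact}
Let Assumption \ref{A2} hold. Put
\[
\overline\ell=\limsup_{v\to\infty}\frac{\oU(v)}{\Phi(v)},\qquad
\underline\ell=\limsup_{v\to\infty}\frac{\uU(v)}{\Phi(v)}.
\]
\begin{itemize}
\item[(a)] If $\overline\ell=0$, the problem is well posed.
\item[(b)] The value is finite if $\overline\ell<\infty$, and infinite if $\underline\ell=\infty$. Moreover, with $C$ depending only on the market and on $T$,
\[
C^{-1}\underline\ell\le\lim_{x\to\infty}\vartheta(x)/x\le C\,\overline\ell.
\]
\item[(c)] Let $\Psi$ be a positive concave function on $(0,\infty)$ that is not $o(\Phi)$ at infinity, and let $x>0$. There are utilities with $\oU=O(\Psi)$ for which the value is finite and no optimal pair exists at $x$.
\end{itemize}
In particular, if $\oU=O(\uU)$, then the value is finite if and only if $\oU=O(\Phi)$, and the problem is well posed if and only if $\oU=o(\Phi)$.
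\end{theorem}

\begin{proof}
Let $\Phi^*(y)=\sup_{v>0}\{\Phi(v)-vy\}$. Young's inequality gives $\Phi^*(y)\le\sup_{s\ge2}y^{1-s}e^{-Tp(s)}$. For $y\ge1$ this is at most one. For $y<1$ the factor $y^{1-s}$ increases with $s$, and $e^{-Tp(s)}\le\int_s^\infty T|p'(u)|e^{-Tp(u)}\,du$. Thus
\[
\Phi^*(y)\le1+\int_2^\infty y^{1-u}\,T|p'(u)|\,e^{-Tp(u)}\,du,\qquad y>0.
\]
Since $|p'(u)|\le C^u$, Proposition \ref{prop:upper} provides a constant $y_0$ such that, from every initial regime,
\begin{equation}\label{eq:y0}
\E\bigl[\Phi^*(y_0\uH^\varphi)\bigr]<\infty.
\end{equation}

If $\ell>\overline\ell$, then $\oU\le C_\ell+\ell\Phi$ for some constant $C_\ell$, and so $\oU^*(y)\le C_\ell+\ell\Phi^*(y/\ell)$. By \eqref{eq:y0}, $\E[\oU^*(y\uH^\varphi)]$ is finite for every $y>y_0\overline\ell$. Proposition \ref{prop:exist} now gives (a). For the same $y$, Lemma \ref{lem:budget} gives
\[
\vartheta(x)\le xy+(T+1)\,\E\bigl[\oU^*(y\uH^\varphi)\bigr].
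\]
In the other direction, Lemma \ref{lem:G}, Proposition \ref{prop:lower} and \eqref{eq:regvar} give
\begin{equation}\label{eq:low}
\vartheta(2x)\ge J_0(x)+C^{-1}x\,\underline\ell.
\end{equation}
Since $J_0$ is increasing, these two bounds prove (b). The last assertion of the theorem follows from (a) and (b), because $\vartheta(x)/x\to0$ in a well-posed problem.

To prove (c), choose $K_k\uparrow\infty$ such that $\Phi(K_k)/\Psi(K_k)$ is bounded and
\[
\Phi(K_{k+1})\ge2\Phi(K_k),\qquad \frac{\Phi(K_{k+1})}{K_{k+1}}\le\frac12\,\frac{\Phi(K_k)}{K_k}.
\]
For $k\ge1$ let $u_k(v)=\Phi(K_k)(1-e^{-v/K_k})$. Summing two geometric series gives
\begin{equation}\label{eq:series}
\sum_{k\ge1}u_k(v)\le4\sup_k\Phi(K_k)\min\{1,v/K_k\}\le4\Phi(v).
\end{equation}
The function $\Psi$ is nondecreasing and $\Psi(v)/v$ is nonincreasing, so the middle term is also $O(\Psi(v))$.

Put $u_0(v)=\eta(1-e^{-\sqrt v})$ with $\eta>0$. For $n\ge1$, let $J_n$ be the utility functional on $\calA(x)$ for $U_1=u_0$ and $U_2=u_0+\sum_{k\ge n}u_k$. By \eqref{eq:y0} and Lemma \ref{lem:budget}, $\E[\Phi(V_T)]$ is bounded on $\calA(x)$. So the $J_n$ are uniformly bounded, and dominated convergence gives $\limsup_nJ_n\le\eta(T+1)$ at every pair.

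Any convex combination of the $J_n$, finite or infinite, is the functional for
\[
U_1=u_0,\qquad U_2=u_0+\sum_{k\ge1}\bar\omega_ku_k,\qquad \bar\omega_k=\sum_{n\le k}\omega_n\in[0,1].
\]
The series of derivatives converges uniformly, so these utilities satisfy the conditions of Section 2. They have $\oU=O(\Psi)$ and finite value. For a finite combination, $\bar\omega_k=1$ for large $k$, so $\underline\ell\ge1-e^{-1}$. By \eqref{eq:low} its supremum is at least $x/C$, with $C$ independent of $\eta$. For small $\eta$ the inequality \eqref{eq:simons} therefore fails. Hence one of these functionals does not attain its supremum.
\end{proof}

\begin{remark}
Some cases are not decided by growth here. Without Assumption \ref{A2}, the range $\Gamma(\oU)\le\ln R\le\Gamma(\uU)$ is open, except when $R=1$ and $A$ is irreducible. With it, a gap remains if $U_1$ depends so strongly on time that $\oU$ and $\uU$ are not comparable. Finally, when $0<\overline\ell<\infty$ the value is finite and Theorem \ref{thm:opt} characterizes optimal pairs, but we do not decide their existence for each individual utility.
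\end{remark}

\section{Examples}

\subsection{Two regimes}

Consider the jump-telegraph model of \cite{LR,LS}. Regimes $0$ and $1$ alternate at rates $\lambda_0$ and $\lambda_1$, and the marks have laws $F_0$ and $F_1$. If one regime is two-sided, then $A$ is nilpotent. Otherwise $A$ is irreducible and
\[
R^2=\frac{\lambda_0\int|f_0|\,dF_0}{|\mu_0-r_0|}\cdot\frac{\lambda_1\int|f_1|\,dF_1}{|\mu_1-r_1|}.
\]
Theorems \ref{thm:main} and \ref{thm:exact} give the following.

\begin{corollary}
If one regime is two-sided, or if $R\le1$, the problem is well posed for all utilities. If $R>1$ and both jump sizes have a moment of order greater than one, Theorem \ref{thm:exact} holds with
\[
p(s)=\Bigl(\lambda_0\lambda_1\int\xi_0^{1-1/s}\,dF_0\int\xi_1^{1-1/s}\,dF_1\Bigr)^{s/2}.
\]
\end{corollary}

\begin{example}\label{ex:LS}
The numerical example in \cite[Section 5.1]{LS} has $f_i(y)=y$, $\mu_0>r_0$, $\mu_1<r_1$, and
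\[
F_0(dy)=\eta_0(1+y)^{\eta_0-1}dy\ \text{ on }(-1,0),\qquad F_1(dy)=\eta_1(1+y)^{-\eta_1-1}dy\ \text{ on }(0,\infty),
\]
with $\eta_0>0$ and $\eta_1>1$. Both regimes are one-sided and the moment condition holds. The problem is well posed for all utilities if and only if
\[
\lambda_0\lambda_1\le(1+\eta_0)(\eta_1-1)(\mu_0-r_0)(r_1-\mu_1).
\]
\end{example}

\subsection{Logarithmic utility}

The multiplier $\kappa$ cannot be omitted from Theorem \ref{thm:opt}. This is an instance of a known boundary effect; see \cite[Example 5.1]{KS99} and \cite{GK}. For logarithmic utilities the problem is well posed by Theorem \ref{thm:main}. The process $Y$ is deterministic, so $\beta=0$, and \eqref{eq:opt} forces $\varphi=1/(1+\hat\pi f)$. In Example \ref{ex:LS} take $\eta_0>1$ and $\mu_0-r_0>\lambda_0/(\eta_0-1)$. Then $\Pi_0=(-\infty,1]$, and in regime $0$
\[
\zeta_t^\varphi\ge\mu_0-r_0+\lambda_0\int\frac y{1+y}\,F_0(dy)=\mu_0-r_0-\frac{\lambda_0}{\eta_0-1}>0.
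\]
Hence $\hat\pi=1$ and $\kappa>0$ in that regime. An optimal pair exists, but the hypothesis of \cite[Theorem 3.7]{LS} cannot be met.

\subsection{Utilities of nearly linear growth}

For $\eta>0$ the function $v^{1-\eta/\ln\ln v}$ is increasing and strictly concave for large $v$, and its asymptotic elasticity is one. Suppose that $U_1$ and $U_2$ agree with it for large $v$. By Theorem \ref{thm:main}, the problem is well posed if $\eta>\ln R$ and has infinite value if $\eta<\ln R$, whatever the horizon.

On the finer scale of Theorem \ref{thm:exact} the horizon does matter. Let Assumption \ref{A2} hold, and write $\Phi_T$ for the function in \eqref{eq:Phi}. Since $p(s)/s\to\infty$, we have $\Phi_T=o(\Phi_{T'})$ for $T>T'$. Take $U_1=U_2=u$ with $0<\limsup_{v\to\infty}u(v)/\Phi_{T_0}(v)<\infty$. By \eqref{eq:series}, the sum $\sum_{k\ge0}u_k$ built from $\Phi_{T_0}$ is such a utility. The problem is well posed for $T<T_0$, has finite value but is not well posed for $T=T_0$, and has infinite value for $T>T_0$.

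\begin{thebibliography}{99}

\bibitem{BG} S. Biagini and P. Guasoni, \emph{Relaxed utility maximization in complete markets}, Math. Finance \textbf{21} (2011), 703--722.

\bibitem{Br} P. Br\'emaud, \emph{Point Processes and Queues: Martingale Dynamics}, Springer, 1981.

\bibitem{COR} B. Cascales, J. Orihuela and M. Ruiz Gal\'an, \emph{Compactness, optimality, and risk}, in: Computational and Analytical Mathematics, Springer, 2013.

\bibitem{CBL} N. Cesa-Bianchi and G. Lugosi, \emph{Prediction, Learning, and Games}, Cambridge University Press, 2006.

\bibitem{CY} T. Choulli and X. Yin, \emph{Log-optimal portfolios for market models with regime switching}, arXiv:2611.20163.

\bibitem{CK} J. Cvitani\'c and I. Karatzas, \emph{Convex duality in constrained portfolio optimization}, Ann. Appl. Probab. \textbf{2} (1992), 767--818.

\bibitem{GK} T. Goll and J. Kallsen, \emph{A complete explicit solution to the log-optimal portfolio problem}, Ann. Appl. Probab. \textbf{13} (2003), 774--799.

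\bibitem{GHH} F. Gutekunst, M. Herdegen and D. Hobson, \emph{Optimal investment and consumption in a stochastic factor model}, arXiv:2509.09452.

\bibitem{JSh} J. Jacod and A. N. Shiryaev, \emph{Limit Theorems for Stochastic Processes}, 2nd ed., Springer, 2003.

\bibitem{JS} M. Junca and R. Serrano, \emph{Utility maximization in pure-jump models driven by marked point processes and nonlinear wealth dynamics}, arXiv:1411.1103.

\bibitem{KS99} D. Kramkov and W. Schachermayer, \emph{The asymptotic elasticity of utility functions and optimal investment in incomplete markets}, Ann. Appl. Probab. \textbf{9} (1999), 904--950.

\bibitem{KS03} D. Kramkov and W. Schachermayer, \emph{Necessary and sufficient conditions in the problem of optimal investment in incomplete markets}, Ann. Appl. Probab. \textbf{13} (2003), 1504--1516.

\bibitem{LR} O. L\'opez and N. Ratanov, \emph{Option pricing driven by a telegraph process with random jumps}, J. Appl. Probab. \textbf{49} (2012), 838--849.

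\bibitem{LS} O. L\'opez and R. Serrano, \emph{Martingale approach to optimal portfolio-consumption problems in Markov-modulated pure-jump models}, Stoch. Models \textbf{31} (2015), 261--291. Numbering follows arXiv:1406.3112.

\bibitem{ML} D. Michelbrink and H. Le, \emph{A martingale approach to optimal portfolios with jump-diffusions}, SIAM J. Control Optim. \textbf{50} (2012), 583--599.

\bibitem{Mo} O. Mostovyi, \emph{Necessary and sufficient conditions in the problem of optimal investment with intermediate consumption}, Finance Stoch. \textbf{19} (2015), 135--159. Numbering follows arXiv:1107.5852.

\bibitem{Nu} M. Nutz, \emph{Power utility maximization in constrained exponential L\'evy models}, Math. Finance \textbf{22} (2012), 690--709.

\bibitem{Si} S. Simons, \emph{A convergence theorem with boundary}, Pacific J. Math. \textbf{40} (1972), 703--708.

\end{thebibliography}

\end{document}
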